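# A SHARP LIMIT ON THE APPROXIMATING SEQUENCE METHOD UNDER A QUALITY OF SERVICE CONSTRAINT

Claude

*Autonomous unpublished manuscript*

The approximating sequence method treats a constrained average cost problem by solving finite truncations and taking a limit point of their solutions. Sennott stated, omitting the proof, that the method is valid for a queue in which service cost is minimized while at most a proportion $K$ of the customers wait $L$ or more slots. We show that this is false in general and determine the worst loss. For service costs increasing in the rate and strictly feasible $K<1$, every limit point is feasible and costs at most $1/(1-K)$ times the optimum. This factor is best possible for every $K$ and $L$, and no other truncation improves it. If the slowest rate is unstable and cheaper than every stable constant rate policy, then stationary solutions exist exactly up to a critical value of $K$. Above that value, and barring a tie among the stable rates, the truncated solution uses the unstable rate at an explicit positive fraction of the queue lengths, and value iteration at the optimal multiplier takes exponentially many steps.

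## 1. INTRODUCTION

Consider a queue in which faster service costs more, and suppose that at most a proportion $K$ of the customers may wait $L$ or more slots. Sennott [9] proposed finding the cheapest way to meet this requirement by solving finite truncations and passing to a limit point. We study when this procedure fails and how much it can lose.

Let us recall the setting of [9]. A stochastic dynamic program $\Delta$ has a countable state space $S$, finite action sets, and nonnegative costs $C(i,a)$ and $D(i,a)$. For a policy $\theta$ and initial state $i$, let $G_\theta(i)$ and $K_\theta(i)$ be the limits supremum of the expected average $C$ and $D$ costs. A policy is *feasible* if $K_\theta(i)\le K$ for all $i$. The *constrained optimization problem* (COP) asks for a feasible policy that minimizes $G_\theta(i)$ for all $i$. For the cost $F=C+\lambda D$, let $J(i,\lambda)$ be the minimum average cost and $\nu_k(i,\lambda)$ the minimum expected cost over $k$ slots.

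In this article, *stationary* policies may randomize. Such a policy is *stable* if it induces a positive recurrent Markov chain (MC), whose steady-state distribution is then written $\pi_\theta$. Stationary policies converge if their action probabilities converge in each state. A *mixture* of two policies selects one of them by a single coin toss and follows it forever. The same costs can be realized by a policy that randomizes slot by slot; see Derman [3].

An *approximating sequence* $(\Delta_N)$ has finite state spaces $S_N\uparrow S$, the same actions and costs, and transition probabilities converging to those of $\Delta$. Its quantities carry the extra argument $N$, and we put $\Delta_\infty=\Delta$. The first two assumptions of [9] are as follows.

**(C1)** In each $\Delta_N$ and for each $\lambda>0$, the $\lambda$-optimal nonrandomized stationary policies are unichain and aperiodic.

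**(C2)** The constrained problem $\mathrm{COP}_N$ in $\Delta_N$ is feasible for large $N$.

Under these, [9, Sects. 2 and 3] provide a stationary solution $\theta(N)$ of $\mathrm{COP}_N$ and a multiplier $\gamma(N)$ such that the optimal value is

$$V_N=J(\gamma(N),N)-\gamma(N)K=\max_{\lambda\ge0}\,\{J(\lambda,N)-\lambda K\}.\tag{1.1}$$

The other assumptions concern limits.

**(C3)** The $\gamma(N)$ have an upper bound $\bar\gamma$ with $J(i,\bar\gamma)<\infty$ for all $i$.

**(C4)** If $\gamma(N_k)\to\gamma$, then $\liminf_k J(\gamma(N_k),N_k)\le J(i,\gamma)$ for all $i$.

**(C5)** If $\theta(N_k)\to\theta$, then $G_\theta(i)$ and $K_\theta(i)$ are at most the limits infimum of the corresponding costs of $\theta(N_k)$ in $\Delta_{N_k}$.

By [9, Thm. 4.3], these five assumptions imply that every limit point of $\theta(N)$ solves COP. Proposition 7.2 of [9] asserts that they hold for the waiting time problem whenever fastest service is stable and meets the constraint strictly. Its proof is omitted as similar to that for a constraint on the mean queue length. However, that argument obtains (C5) from the growth of $D$, and in the waiting time problem $D$ is bounded.

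Section 2 gives a general performance guarantee that does not use (C5). Section 3 treats the queue, with service costs increasing in the rate. There the guarantee is the factor $1/(1-K)$, and an exact solution is a mixture of a limit point with slowest service. Section 4 shows that a cheap unstable rate creates a critical value of $K$, above which no approximating sequence satisfies (C1)–(C5). It also proves the assertion of [9] in a complementary range. Section 5 explains the "spurious tail behavior" reported in [9] and, barring a tie, proves an exponential lower bound for value iteration. Section 6 shows that $1/(1-K)$ is sharp, even if limit points are compared only with stable stationary policies. [A short counterexample to Proposition 7.2 is Example 6.2.]

The positive results known to us exclude this behavior by hypothesis. The approximation theorems of Altman [1, Chap. 16] and Saldi [7] use contraction or drift conditions that are uniform over policies. The existence theorems of Borkar [2] and Yu [10] use uniform stability or costs that penalize instability sufficiently. Stationary policies have long been known to be insufficient for multichain constrained problems (Hordijk and Kallenberg [6]), but in our queue every stationary policy is irreducible. We know of no earlier correction of [9, Prop. 7.2].

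Several ideas below are borrowed. Splitting a limit of steady-state distributions into retained and escaping mass is standard; see [2] and [9, Lemma 5.4]. The comparison with a policy that gives up on the queue, and the use of a first-order recursion for differences of relative values, appear for an unconstrained queue in George and Harrison [4]. Slow convergence of value iteration on specially built finite chains is shown by Haddad and Monmege [5].

## 2. COP WITHOUT ASSUMPTION (C5)

We work under the following assumption, in which T stands for *tail*.

**ASSUMPTION (T):** *Every stationary policy induces an irreducible MC in $\Delta$. Moreover, there exist an integer $L\ge0$, a number $U>K$, and a finite set $B$ such that*

$$E[D(X_L,A_L)\mid X_0=i]\ge U,\qquad i\notin B,\tag{2.1}$$

*under every stationary policy in $\Delta$ and in each $\Delta_N$.*

The growth condition of [9, Prop. 5.5] corresponds to $L=0$ with $U$ arbitrarily large. For a function $f(i,a)$ and a stable policy $\theta$, let $f_\theta$ be the steady-state mean of $f$. Finite steady-state costs equal the average costs from every initial state [8, App. C], and we write them $G_\theta$ and $K_\theta$.

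**LEMMA 2.1:** *Assume (T). Let $\theta_k$ be a stationary policy for $\Delta_{N_k}$, where $N_k\to\infty$ and $N_k=\infty$ is allowed. Suppose that $\theta_k$ has an invariant distribution $\pi_k$, and let $f_k$ be the associated mean of $f$. Along a subsequence, $\theta_k$ converges to a policy $\theta$, and there is $b\in[0,1]$ for which the following hold. Terms with the factor $b=0$ are read as $0$.*

(i) *We have $\pi_k\to b\pi_\theta$ pointwise, and $\theta$ is stable if $b>0$.*

(ii) *If $f\ge c$ outside a finite set of states, then $\liminf f_k\ge bf_\theta+(1-b)c$.*

(iii) *We have $\liminf D_k\ge bK_\theta+(1-b)U$.*

(iv) *If $b=1$, then $f_k\to f_\theta$ for every bounded $f$.*

**PROOF:** By diagonalization, we may assume that $\theta_k\to\theta$ and $\pi_k\to\pi$ pointwise. Let $b$ be the total mass of $\pi$. Fatou's lemma gives $\pi(j)\ge\sum_i\pi(i)P_{ij}(\theta)$, and summing over $j$ shows that equality holds. Irreducibility now gives (i).

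For every sufficiently large finite set $B'$, the states outside $B'$ contribute at least $c(1-\pi_k(B'))$ to $f_k$. Letting $k\to\infty$ and then $B'\uparrow S$ proves (ii). Applying (ii) to $f$ and $-f$ proves (iv).

For finite $B'\supset B$, invariance and (2.1) give

$$D_k\ge\sum_{i\in B'}\pi_k(i)\,E_{\theta_k}[D(X_L,A_L)\mid X_0=i]+U(1-\pi_k(B')).$$

The probability of each path of length $L$ converges to its probability under $\theta$. Applying Fatou's lemma and then letting $B'\uparrow S$ proves (iii). ■

We call $b$ the *retained mass*. Whenever we take a limit point of $\theta(N)$, we thin the subsequence so that Lemma 2.1 applies.

**PROPOSITION 2.2:** *Assume (C1)–(C4) and (T). Then every limit point $\theta$ of $\theta(N)$ is stable and feasible. For every feasible policy $\psi$,*

$$G_\theta\le\frac{U}{U-K}\,G_\psi(i),\qquad i\in S.$$

**PROOF:** Lemma 2.1(iii) gives

$$K\ge bK_\theta+(1-b)U.\tag{2.2}$$

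Hence, $b\ge1-K/U>0$ and $K_\theta\le K$. By (C3), we may assume that $\gamma(N_k)\to\gamma$. Then Lemma 2.1(ii), (1.1), and (C4) yield

$$bG_\theta\le\liminf_k V_{N_k}\le J(i,\gamma)-\gamma K\le G_\psi(i).\qquad\blacksquare$$

## 3. THE QUEUE AND ITS TRUNCATIONS

We now describe the model of [9, Sect. 7] for general $L\ge1$. A customer arrives in each slot with probability $p\in(0,1)$, and $q=1-p$. A busy server chooses one of the rates $0<a_1<\dots<a_M<1$, pays $C(a)$, and completes the service with probability $a$. An idle server pays nothing. Customers are served in order of arrival.

The empty state is $*$. Every other state is a pair $(x,y)$ with $x\in\{0,1\}^L$ and $y\ge0$. Here, $x_j=1$ if a waiting customer has waited exactly $j$ slots, and $y$ counts those who have waited more than $L$ slots. The *level* of a state is the number of customers present. It is $0$ for $*$ and $1+|x|+y$ for $(x,y)$, where $|x|=\sum_jx_j$.

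Two maps describe the transitions. The map $R$ records a completion. If $y\ge1$, then $R(x,y)=(x,y-1)$. If $y=0$ and $x\ne0$, then $R$ changes the last nonzero coordinate of $x$ to $0$. Finally, $R(0,0)=R(*)=*$. The map $\Gamma_\xi$ records the passage of a slot with $\xi\in\{0,1\}$ arrivals:

$$\Gamma_\xi(x,y)=((\xi,x_1,\dots,x_{L-1}),\,y+x_L),\qquad\Gamma_0(*)=*,\qquad\Gamma_1(*)=(0,0).$$

If $\xi_t$ and $\zeta_t$ indicate an arrival and a completion in slot $t$, then $X_{t+1}=\Gamma_{\xi_t}R^{\zeta_t}X_t$. In $\Delta_N$, where $N\ge L$, we also replace $y$ by $\min(y,N)$ after each transition. Such an ejection occurs only in a slot without a completion, so the level always changes by at most $1$.

Set $D(*)=0$ and $D(x,y)=x_L/p$. The average $D$ cost is then the proportion of customers who wait at least $L$ slots. [In [9], the factor $1/p$ is not written; it only rescales $K$.] Let $g(a)$ be the policy that always serves at rate $a$. For $a>p$ it is stable, and [9, Eqs. (6.1) and (7.1)] give

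$$G_{g(a)}=\frac{pC(a)}a,\qquad K_{g(a)}=\frac pa\left(\frac{1-a}{1-p}\right)^L.\tag{3.1}$$

Write $c_1=C(a_1)$ and $K_M=K_{g(a_M)}$. For the rest of the article, we assume that

$$0<C(a_1)<\dots<C(a_M),\qquad p<a_M,\qquad K_M<K<1.\tag{3.2}$$

We allow $\theta(N)$ to be any stationary solution of $\mathrm{COP}_N$ and $\gamma(N)$ to be any maximizer in (1.1).

**LEMMA 3.1:** *The following hold.*

(i) *Assumption (T) holds with $U=1$ and $B=\{*\}\cup\{(x,y):y<L\}$.*

(ii) *Under every policy, $E[D(X_t)]\le1$ for $t\ge L$. Every feasible stationary policy for $\Delta$ is stable.*

(iii) *If $\theta$ is stable, then $K_\theta\le1-\pi_\theta(*)<1$, and its mean service rate is $p$. The rate is counted as $0$ in state $*$.*

(iv) *The pairs $(K_\theta,G_\theta)$ of stable policies form a convex set.*

**PROOF:** Any state can be reached from $*$ by a suitable pattern of arrivals without completions, and $*$ can be reached by completions without arrivals. This gives irreducibility, in $\Delta_N$ as well as in $\Delta$. If $y\ge L$ initially, then completions in the first $L$ slots do not affect $x$. Hence, $D(X_L)=\xi_0/p$, and (i) follows.

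We always have $D(X_{t+L})\le\xi_t/p$. If a stationary policy is not stable, then $P(X_t\in B)\to0$, so its average $D$ cost is $1$. This proves (ii).

If $X_0=*$, then $D(X_L)=0$, which gives the inequality in (iii). In steady state, the flows between adjacent levels balance. Summing over levels gives $E[\xi_t-\zeta_t]=0$ and completes (iii).

Finally, a convex combination of steady-state distributions of the state and action satisfies the balance equations. It is therefore the steady-state distribution of a stable policy, and (iv) follows. ■

Write $i\preceq j$ if $i=R^kj$ for some $k\ge0$.

**LEMMA 3.2:** *Let $N'\le N\le\infty$, $i\in S_{N'}$, and $j\in S_N$. If $i\preceq j$, then $\nu_k(i,\lambda,N')\le\nu_k(j,\lambda,N)$. Consequently, for finite $N$ and every policy $\psi$ for $\Delta$,*

$$J(\lambda,N)\le J(i,\lambda)\le G_\psi(i)+\lambda K_\psi(i),\qquad i\in S.\tag{3.3}$$

**PROOF:** We have $\Gamma_\xi Rj=R\Gamma_\xi j$ for $j\ne*$, and $\Gamma_\xi R(*)=\Gamma_\xi(*)$. Thus, $R$ and $\Gamma_\xi$ preserve $\preceq$. So does truncation, and truncation at $N'$ gives a state no larger than truncation at $N$. For a fixed action, both costs are nondecreasing in $\preceq$, where any action is allowed in $*$ at no cost.

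The first claim now follows by induction on $k$, using the same action, $\xi$, and $\zeta$ in both systems. For (3.3), divide $\nu_k(*,\lambda,N)\le\nu_k(i,\lambda)$ by $k$ and let $k\to\infty$. ■

The next result shows that the values always converge correctly. It also identifies what a limit point leaves out.

**THEOREM 3.3:** *Assume (3.2). Then (C1)–(C4) hold. Let $\theta$ be a limit point of $\theta(N)$, with retained mass $b$. Then the following hold.*

(i) *The policy $\theta$ is stable and feasible, and $b(1-K_\theta)\ge1-K$.*

(ii) *The mixture of $\theta$ and $g(a_1)$ with weights $b$ and $1-b$ solves COP. The optimal value $V$ does not depend on the initial state, and*

$$V_N\le V=\lim_{N\to\infty}V_N=bG_\theta+(1-b)c_1.\tag{3.4}$$

(iii) *We have $G_\theta\le V/(1-K)$.*

(iv) *If the retained mass is $1$ along every subsequence, then (C5) holds and every limit point solves COP.*

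**PROOF:** Every stationary policy in $\Delta_N$ is irreducible and has $P_{**}>0$, so (C1) holds. By (3.3), $J(\lambda,N)\le C(a_M)+\lambda K_M$ for all $\lambda$. Letting $\lambda\to\infty$ shows that the minimum average $D$ cost in $\Delta_N$ is at most $K_M$, which gives (C2). The same inequality and (1.1) give $\gamma(N)\le C(a_M)/(K-K_M)$, and hence (C3). Since $J(i,\cdot)$ is Lipschitz, (3.3) also gives (C4).

Part (i) follows from Proposition 2.2 and (2.2). By (1.1) and (3.3), $V_N\le G_\psi(i)$ for every feasible $\psi$. Since $C\ge c_1$ outside $*$, Lemma 2.1(ii) gives

$$\liminf_kV_{N_k}\ge bG_\theta+(1-b)c_1.$$

The mixture in (ii) has $C$ cost at most the right side, and $D$ cost at most $bK_\theta+1-b\le K$. It is therefore optimal, and $V_{N_k}\to V$. Every subsequence has a further subsequence of this kind, so (3.4) holds.

Part (iii) follows from $b\ge1-K$. Part (iv) follows from (3.4) and Lemma 2.1(iv). ■

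## 4. THE CRITICAL VALUES OF THE CONSTRAINT

We next ask when mass escapes. In one case the answer is immediate.

**PROPOSITION 4.1:** *Assume (3.2). Suppose that $c_1>pC(a)/a$ for some rate $a>p$, as is always true if $a_1>p$. Then (C1)–(C5) hold.*

**PROOF:** If $b<1$, then replacing $g(a_1)$ by $g(a)$ in Theorem 3.3(ii) gives a feasible policy with cost below $V$. Hence, $b=1$. ■

The opposite case is covered by the following assumption, in which CU stands for *cheap unstable* rate.

**ASSUMPTION (CU):** *We have $a_1<p$, and $c_1<pC(a)/a$ for every rate $a>p$.*

Define

$$\sigma=\min_{a>p}\frac{C(a)-c_1}{a-p},\qquad\gamma^*=\inf_{\theta\text{ stable}}\frac{G_\theta-c_1}{1-K_\theta}.\tag{4.1}$$

The second condition in (CU) is equivalent to $\sigma>c_1/p$. For stable $\theta$, put

$$w(\theta)=G_\theta-c_1-\gamma^*(1-K_\theta)\ge0,$$

and call $\theta$ *critical* if $w(\theta)=0$. None of these notions depends on $K$.

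**LEMMA 4.2:** *Assume (3.2) and (CU). Then $\gamma^*>0$, and the following hold.*

(i) *If the $\theta_k$ are stable and $w(\theta_k)\to0$, then $(K_{\theta_k},G_{\theta_k})$ converges along a subsequence to $(K_\theta,G_\theta)$, for some critical $\theta$.*

(ii) *The values $K_\theta$ of the critical policies form a nonempty interval $[K_-,K_+]$, with $K_+<1$.*

(iii) *For fixed $p$, $L$, and rates, $K_-=K_+$ for Lebesgue almost every admissible cost vector.*

**PROOF:** Choose $s\in(c_1/p,\sigma)$ and define

$$f(*)=sp-c_1,\qquad f(i,a)=C(a)-c_1-s(a-p),\quad i\ne*.\tag{4.2}$$

This function takes finitely many values, all positive. Let $\varepsilon$ be the least of them. By Lemma 3.1(iii), $f_\theta=G_\theta-c_1$ for stable $\theta$. Hence, $\gamma^*\ge\varepsilon$.

To prove (i), apply Lemma 2.1(ii) to $f$ and use Lemma 2.1(iii). This gives

$$0=\lim_kw(\theta_k)\ge bw(\theta)+(1-b)\varepsilon.$$

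Thus, $b=1$ and $\theta$ is critical, and the costs converge by Lemma 2.1(iv).

By (i), the set in (ii) is nonempty and compact. By Lemma 3.1(iii)–(iv), it is an interval that excludes $1$.

For fixed stable $\theta$, the ratio defining $\gamma^*$ is a linear function $\ell_\theta$ of the cost vector. Hence, $\gamma^*$ is a finite concave function on the open convex set of positive increasing cost vectors satisfying (CU), and it is differentiable almost everywhere. At a point of differentiability, every critical $\theta$ has $\ell_\theta$ equal to the derivative. The value of $\ell_\theta$ at the vector $C(a)=a$ is $(p-a_1)/(1-K_\theta)$. This determines $K_\theta$ and proves (iii). ■

We can now locate the failure of the method.

**THEOREM 4.3:** *Assume (3.2) and (CU). Then the following hold.*

(i) *If $K\le K_-$, then (C1)–(C5) hold and every limit point solves COP.*

(ii) *If $K\ge K_-$, then $V=c_1+\gamma^*(1-K)$. Every limit point $\theta$ is critical and has retained mass $(1-K)/(1-K_\theta)$.*

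(iii) *COP has a stationary solution if and only if $K\le K_+$.*

(iv) *If $K>K_+$, then every limit point has $G_\theta\ge V+\gamma^*(K-K_+)$. The infimum of the costs of all feasible stationary policies also exceeds $V$. Hence, no approximating sequence for $\Delta$ satisfies (C1)–(C5).*

**PROOF:** Let $\theta$ be a limit point with retained mass $b$. Theorem 3.3 gives

$$V=c_1+\gamma^*b(1-K_\theta)+bw(\theta)\ge c_1+\gamma^*(1-K)+bw(\theta).\tag{4.3}$$

Let $e$ be a critical policy with $K_e=K_-$.

Suppose that $K\le K_-$ and $b<1$. Then Theorem 3.3(i) gives $K_\theta<K$, so $w(\theta)>0$. Mix $\theta$ with $e$, giving $\theta$ the weight

$$b'=\frac{K_--K}{K_--K_\theta}<\frac{1-K}{1-K_\theta}\le b.$$

This mixture has $D$ cost $K$ and $C$ cost $c_1+\gamma^*(1-K)+b'w(\theta)$, contradicting (4.3). Hence, $b=1$, and (i) follows from Theorem 3.3(iv).

If $K\ge K_-$, mix $e$ with $g(a_1)$, giving $e$ the weight $(1-K)/(1-K_-)$. The result is feasible and costs at most $c_1+\gamma^*(1-K)$. Comparison with (4.3) forces $w(\theta)=0$ and $b(1-K_\theta)=1-K$. This proves (ii).

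For $K\in[K_-,K_+]$, a critical policy with $D$ cost $K$ is optimal by (ii). Together with (i), this proves existence in (iii).

Now let $K>K_+$. The first claim of (iv) follows from (ii). Suppose that feasible stationary policies $\theta_k$ have $G_{\theta_k}\to V$. They are stable, and $w(\theta_k)\le G_{\theta_k}-V\to0$. Lemma 4.2(i) gives a critical policy with $C$ cost $V$. Its $D$ cost must be $K$, which is impossible. This completes (iii) and proves the second claim of (iv). The last claim follows because (C1)–(C5) would produce a stationary solution. ■

Thus, once $K$ passes $K_+$, relaxing the constraint continues to lower the computed value, but the limit points remain in a fixed set of policies.

*Remark 4.4:* Let $K>K_+$. Apply (3.3) at $\lambda=\gamma(N)$, once to $g(a_1)$ and once to a critical policy. With (1.1), this gives

$$V-V_N\ge\min\{1-K,\,K-K_+\}\,|\gamma(N)-\gamma^*|.\tag{4.4}$$

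Hence, $\gamma(N)\to\gamma^*>0$. Unless $K$ is one of the countably many slopes of the functions $J(\cdot,N)$, it therefore lies strictly between two consecutive slopes for all large $N$. This is Case 4 of [9], the case for which the method is presented there.

## 5. TAIL BEHAVIOR AND A LOWER BOUND FOR VALUE ITERATION

It is reported in [9] that computed decisions at large $y$ tend to be wrong, especially when there is an unstable rate. We now describe these decisions. Throughout this section, (3.2) and (CU) hold and $N$ is large. Implied constants depend only on the model and $K$.

Put $J_N=J(\gamma(N),N)$ and $r_k(i)=\nu_k(i,\gamma(N),N)-\nu_k(*,\gamma(N),N)$. Value iteration converges [9, Sect. 3], and $r=\lim_kr_k$ satisfies

$$J_N+r(i)=\min_a\Big\{F(i,a,\gamma(N))+\sum_jP_{ij}(a;N)r(j)\Big\}.\tag{5.1}$$

By irreducibility, a $\gamma(N)$-optimal stationary policy uses only minimizing actions. By (1.1), $\theta(N)$ is such a policy. Define

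$$n_0=2L+1,\qquad\rho(a)=\frac{p(1-a)}{aq},\qquad\delta_N=c_1+\gamma(N)-J_N.$$

Applying (3.3) to $g(a_1)$ shows that $\delta_N\ge0$. The next lemma reduces (5.1) to a scalar recursion.

**LEMMA 5.1:** *The following hold.*

(i) *We have $r\ge0$, and the maximum of $r$ on any level exceeds its maximum on the level below by at most $O(1)$.*

(ii) *On each level $n\in[n_0,N+1]$, we have $r(x,y)=H(n)+\gamma(N)|x|/p$, for some number $H(n)$.*

(iii) *The differences $d_n=H(n)-H(n-1)$ satisfy $0\le d_n\le O(1)$. For $n_0<n\le N$, we have $d_n=\varphi(d_{n+1})$, where*

$$\varphi(t)=\min_a\Big\{\frac{C(a)-c_1+\delta_N}{aq}+\rho(a)t\Big\}=t+\min_a\frac{C(a)-c_1+\delta_N-(a-p)t}{aq}.\tag{5.2}$$

*The minimizers in (5.1) at level $n$ are the minimizers in (5.2) at $t=d_{n+1}$.*

**PROOF:** By Lemma 3.2, $r$ is nondecreasing in $\preceq$, so $r\ge r(*)=0$. Under $g(a_M)$, the expected time to descend one level is at most $1/(a_M-p)$. Iterating (5.1) until that time proves (i), since $F$ is uniformly bounded.

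Iterating (5.1) $L$ times expresses $LJ_N+r(i)$ as the value of an $L$-slot problem with terminal cost $r$. We may regard its decisions as functions of the past arrivals and completions. Start from $(x,y)$ on a level $n\in[n_0,N+1]$. Then $y\ge L$ and $y+|x|\le N$. During these $L$ slots, the server is busy, completions affect only $y$, and nobody is ejected. The total $D$ cost is thus $|x|/p$, and the final state depends on the initial state only through $n$. This proves (ii).

Since $H(n)=r(0,n-1)$, the bounds on $d_n$ follow from monotonicity and (i). At a level $n\in(n_0,N]$, a transition changes $|x|$ by $\xi-x_L$. Substituting (ii) into (5.1) therefore gives

$$0=\min_a\{C(a)-c_1+\delta_N+p(1-a)d_{n+1}-aq\,d_n\}.$$

Dividing each term by $aq$ changes neither the minimum, which is $0$, nor the minimizers. This proves (iii). ■

For $K>K_+$, we exclude a tie. Here, NT stands for *no tie*.

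**ASSUMPTION (NT):** *The minimum defining $\sigma$ in (4.1) is attained at a unique rate $a_*$.*

Under (NT), put $\rho_1=\rho(a_1)>1$ and $\rho_*=\rho(a_*)<1$, and let

$$\beta=\frac{\log\rho_1}{\log(\rho_1/\rho_*)}\in(0,1),\qquad\Lambda=\rho_*^{-\beta}=\rho_1^{1-\beta}>1.\tag{5.3}$$

**THEOREM 5.2:** *Assume (3.2) and (CU).*

(i) *If $K<K_-$, then $\theta(N)$ uses rates $a\le p$ at only $O(1)$ levels.*

(ii) *If $K>K_+$ and (NT) holds, then there is $m=\beta N+O(1)$ with the following property. Every $\gamma(N)$-optimal stationary policy uses only $a_*$ at the levels in $(n_0,m]$, and only $a_1$ at the levels in $(m+O(1),N]$.*

**PROOF:** For (i), we first show that $\liminf\delta_N>0$. Otherwise, $\delta_N\to0$ and $\gamma(N)\to\gamma$ along a subsequence, and (1.1) gives $V=c_1+\gamma(1-K)$. Applying (3.3) to a critical policy $e$ gives $c_1+\gamma\le G_e+\gamma K_e$, so $\gamma\le\gamma^*$. On the other hand, a limit point has $K_\theta\le K<K_-$ and is not critical. Thus, (4.3) gives $V>c_1+\gamma^*(1-K)$, a contradiction.

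Because $\varphi$ is increasing, $d_n$ is monotone in $n$. If a rate $a\le p$ is a minimizer at level $n\in(n_0,N]$, then (5.2) gives $d_n-d_{n+1}\ge\delta_N$. The $d_n$ are bounded, so this happens $O(1)$ times. Only $O(1)$ levels lie outside $(n_0,N]$, and (i) follows.

For (ii), note that (1.1) and Theorem 4.3(ii) give

$$V-V_N=\delta_N+(\gamma^*-\gamma(N))(1-K).\tag{5.4}$$

Hence, $\delta_N\to0$ by (3.4) and (4.4). If $\delta_N$ is replaced by $0$ in (5.2), then $a_1$ is the only minimizer at $t=0$, $a_*$ is the only minimizer at $t=\sigma$, and $\varphi(t)>t$ on $(0,\sigma)$. By continuity, there are constants $\tau\in(0,\sigma/2)$ and $\kappa>0$ such that, for large $N$:

(a) the only minimizer on $[0,\tau]$ is $a_1$;

(b) $\varphi(t)\ge t+\kappa$ on $[\tau,\sigma-\tau]$;

(c) the only minimizer on $[\sigma-\tau,\sigma+\tau]$ is $a_*$.

On the last interval, $\varphi(t)=\sigma_N+\rho_*(t-\sigma_N)$, where $\sigma_N=\sigma+\delta_N/(a_*-p)$. In particular, $\varphi(t)\ge t$ on $[0,\sigma_N]$.

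Let $u_n$ be the steady-state probability of level $n$ under $\theta(N)$. Balancing the flows between adjacent levels gives $u_{n+1}\le u_n/(a_1q)$ for all $n$, and $u_{n+1}\ge p(1-a_M)u_n$ for $n\le N$. If $1\le n<N$ and only rate $a$ is used at levels $n$ and $n+1$, then $u_{n+1}=\rho(a)u_n$. If only rates at least $a$ are used there, then $u_{n+1}\le\rho(a)u_n$. By (2.1), the set $B$ has probability at least $1-K$, so $u_{n_0}$ is bounded away from $0$. Finally, no subsequence of these distributions is tight, because the retained mass is less than $1$ by Theorem 4.3(ii).

The map $\varphi$ is strictly increasing and fixes $\sigma_N$. Thus, either every $d_n$ is at least $\sigma_N$, or every $d_n$ is less than $\sigma_N$. Since $\rho$ is decreasing, the minimizers in (5.2) are nondecreasing in $t$. In the first case, they are all at least $a_*$, and so $u_n=O(\rho_*^n)$. By the absence of tightness, this occurs for only finitely many $N$.

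In the second case, $d_n$ is nonincreasing. Let $m$ be the largest $n\in(n_0,N]$ with $d_{n+1}\ge\sigma-\tau$, or $n_0$ if there is none. By (c), the only minimizer on $(n_0,m]$ is $a_*$. By (b) and (a), the only minimizer on $(m+O(1),N]$ is $a_1$.

It follows that $u_n=O(\rho_*^n)$ for $n\le m$. Also, $u_N$ is bounded above and below by constant multiples of $\omega_N=\rho_*^m\rho_1^{N-m}$, and the levels above $m$ have total probability $O(\omega_N)$. Since $u_N\le1$, the sequence $\omega_N$ is bounded. Since no subsequence is tight, it is bounded away from $0$. Taking logarithms gives $m=\beta N+O(1)$. ■

Above the critical value, $\theta(N)$ thus spends positive proportions of time near the empty state and near the full buffer. The decisions in the tail imitate the mixture of Theorem 3.3(ii), and a pointwise limit discards them. The long barrier between the two regions also slows value iteration.

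**THEOREM 5.3:** *Assume (3.2), (CU), and (NT), and let $K>K_+$. Put $\chi=(a_*-p)/(a_*-a_1)$. There is $c>0$ such that the following hold for large $N$ and all $k\ge1$.*

(i) *Both $V-V_N$ and $|\gamma(N)-\gamma^*|$ are $O(\Lambda^{-N})$.*

(ii) *If $\max_i|r_k(i)-r(i)|\le1$, then $k\ge c\Lambda^N$.*

(iii) *If a $\gamma(N)$-optimal stationary policy attains the minimum on the right of (5.1) with $r_k$ in place of $r$, then $k\ge c\Lambda^{\chi N}$.*

**PROOF:** We keep the notation of the preceding proof. At the levels in $(m+O(1),N]$,

$$d_n=\frac{\delta_N}{a_1q}+\rho_1d_{n+1}.\tag{5.5}$$

Iterating downward from $d_{N+1}\ge0$ gives $\delta_N\rho_1^{N-m}=O(1)$. Hence, $\delta_N=O(\Lambda^{-N})$.

Let $\theta'$ be the policy for $\Delta$ that agrees with $\theta(N)$ up to level $m$ and uses $a_*$ above it. By flow balance, $\theta'$ is stable, level $n$ has probability $O(\rho_*^n)$, and $\pi_{\theta'}(*)$ is bounded away from $0$. Let $h$ be the bounded function that equals $r$ up to level $m$ and equals $H(m)$ above it. Under $\theta'$, the quantity

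$$E[F(X_0,A_0,\gamma(N))+h(X_1)\mid X_0=i]-h(i)-J_N$$

vanishes below level $m$ and is $O(1)$ elsewhere. Taking its steady-state mean gives

$$G_{\theta'}+\gamma(N)K_{\theta'}=J_N+O(\rho_*^m)=c_1+\gamma(N)+O(\Lambda^{-N}).$$

Since $w(\theta')\ge0$ and $1-K_{\theta'}\ge\pi_{\theta'}(*)$, we obtain $\gamma(N)\ge\gamma^*-O(\Lambda^{-N})$. Now (5.4) and (4.4) prove (i).

We next estimate the size of $r$. For $n_0<n\le m+1$, property (c) gives $0<\sigma_N-d_n=O(\rho_*^{m-n})$. The remaining $d_n$ have sum $O(1)$, by (5.5). Lemma 5.1(i) accounts for the levels below $n_0$ and above $N+1$. Since $N\delta_N\to0$, we conclude that

$$\max_ir(i)=\sigma\beta N+O(1).\tag{5.6}$$

Let $1\le k\le\Lambda^N$. Serving at rate $a_1$ and using (i) gives

$$\nu_k(i,\gamma(N),N)\le k(c_1+\gamma(N))+\gamma(N)L/p=k(c_1+\gamma^*)+O(1).$$

For a lower bound, we compare with a smaller truncation. Fix $N_0$ beyond which the preceding estimates hold, and put $N'=\max\{N_0,\lceil\log_\Lambda k\rceil\}\le N$. Then

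$$\begin{aligned}\nu_k(*,\gamma(N),N)&\ge\nu_k(*,\gamma(N'),N')-k|\gamma(N)-\gamma(N')|/p\\&\ge kJ_{N'}-\sigma\beta N'-O(1)\\&\ge k(c_1+\gamma^*)-\sigma\beta N'-O(1).\end{aligned}$$

The first line uses Lemma 3.2 and $D\le1/p$. The second comes from iterating (5.1) in $\Delta_{N'}$ and applying (5.6) and (i). The third uses (i) and $k\delta_{N'}=O(1)$. Subtracting yields

$$0\le r_k(i)\le\sigma\beta\log_\Lambda k+O(1),\qquad1\le k\le\Lambda^N.\tag{5.7}$$

Comparison with (5.6) proves (ii).

The policy in (iii) uses $a_*$ in the states $(0,y)$ with $n_0\le y<m$. From such a state, the next state is $(x^\xi,y-\zeta)$, where $x^\xi=(\xi,0,\dots,0)$. Since $a_*$ does at least as well as $a_1$ against $r_k$,

$$E_\xi[r_k(x^\xi,y)-r_k(x^\xi,y-1)]\ge\frac{C(a_*)-c_1}{a_*-a_1}=\sigma\chi.$$

Summing over $y$ gives $\max_ir_k(i)\ge\sigma\chi\beta N-O(1)$. Since $\chi<1$, (5.7) proves (iii). ■

This lower bound concerns value iteration started from zero at the multiplier $\gamma(N)$. It does not apply to other ways of solving $\mathrm{COP}_N$, such as linear programming.

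## 6. EXAMPLES SHOWING THAT THE BOUND IS SHARP

We finish by showing that the factors in Proposition 2.2 and Theorem 3.3(iii) cannot be reduced. One may object that the optimal mixture sometimes lets the queue grow without bound. The second part of the next result shows that the full loss remains when such policies are forbidden.

**THEOREM 6.1:** *Fix $L\ge1$, $K\in(0,1)$, and $\alpha<1/(1-K)$. Each of the following occurs for some queue with two rates that satisfies (3.2) and (CU).*

(i) *Every feasible stationary policy costs more than $\alpha V$. In particular, this holds for any feasible limit point of any approximating sequence.*

(ii) *Every limit point of $\theta(N)$ costs more than $\alpha G_\psi$, for some feasible stable stationary policy $\psi$.*

**PROOF:** For (i), take $a_1<p<a_2$ and $C(a)=a$, with $a_2$ so close to $1$ that $K_M<K$. By Lemma 3.1(ii)–(iii), every feasible stationary policy costs exactly $p$. The mixture of $g(a_2)$ and $g(a_1)$ with weight $b=(1-K)/(1-K_M)$ on the former is feasible. Hence,

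$$V\le bp+(1-b)a_1<p.\tag{6.1}$$

As $a_1\to0$ and $a_2\to1$, the middle expression tends to $(1-K)p$.

For (ii), let $0<\epsilon<K/2$ and take

$$p=\frac{\epsilon^3}L,\qquad a_1=(1-\epsilon)p,\qquad a_2=\frac{\epsilon^2}L,\qquad C(a)=\epsilon+\frac{a-a_1}p.$$

Then $K_M\le p/a_2=\epsilon$. For stable $\theta$, Lemma 3.1(iii) gives

$$G_\theta=2\epsilon+(1-2\epsilon)\pi_\theta(*).\tag{6.2}$$

This exceeds $c_1=\epsilon$, so (CU) holds. A customer who arrives at a busy server is late if there is no completion in the $L$ slots beginning with its arrival slot. Thus, $K_\theta\ge(1-\pi_\theta(*))(1-a_2)^L$, and

$$\pi_\theta(*)\le1-K_\theta\le\pi_\theta(*)+\epsilon^2.\tag{6.3}$$

Under $g(a_2)$, the empty state has probability $1-\epsilon$. If $\theta$ is critical, then applying (6.2) and (6.3) to $\theta$ and to $g(a_2)$ gives

$$1-2\epsilon+\frac{\epsilon-\epsilon^2}{1-K_\theta}\le\gamma^*\le1-2\epsilon+\frac\epsilon{1-\epsilon}.$$

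Hence, $1-K_\theta\ge(1-\epsilon)^2$. It follows that $K_+\le2\epsilon<K$ and that $G_\theta\ge\pi_\theta(*)\ge1-2\epsilon$. By Theorem 4.3(ii), this bound applies to every limit point.

Now let $\psi$ randomize between the two rates in every nonempty state, with mean rate $p/K\in(p,a_2)$. It is stable, with $\pi_\psi(*)=1-K$. It is feasible by (6.3), and $G_\psi\le1-K+2\epsilon$ by (6.2). Letting $\epsilon\to0$ completes the proof. ■

*Example 6.2:* Take $L=3$, $p=1/2$, rates $1/4$ and $3/4$, $C(a)=a$, and $K=1/2$. Then $K_M=1/12$, so the hypotheses of [9, Prop. 7.2] hold. Every feasible stationary policy costs $1/2$, whereas (6.1) gives $V\le17/44$. Hence, (C1)–(C5) cannot all hold. If $D$ is taken to be $x_L$, without the factor $1/p$, then the same problem has the constraint $1/4>1/12$ and is again a counterexample.

*Example 6.3:* Scenario 3 of [9, Table 4] has $L=3$, $p=0.7$, rates $0.65$, $0.8$, and $0.95$, and costs $1$, $5$, and $20$. Assumptions (CU) and (NT) hold, with $\sigma=40$ and $a_*=0.8$. Taking $s=80/3$ in (4.2) shows that $G_\theta-c_1\ge4/3$ for stable $\theta$. The policy $g(0.8)$ shows that $\gamma^*\le729/160$. Therefore,

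$$K_+\le1-\frac{4}{3\gamma^*}<0.71.$$

The method fails on these data for every $K\in[0.71,1)$. Here, $\rho_1=49/39$ and $\rho_*=7/12$, so $\beta\approx0.30$ and $\Lambda\approx1.17$. For large $N$, about 70% of the levels receive the unstable rate.

We do not claim that any entry of that table is wrong. Scenario 3 was run with $K=0.05$, and Proposition 4.1 supplies the missing justification for the other four scenarios.

In two degenerate situations, we have not determined whether limit points are optimal. One is the range $K_-<K\le K_+$, which is empty for almost every cost vector. The other is the boundary on which neither Proposition 4.1 nor (CU) applies. Theorem 3.3 holds in both.
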